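\documentclass[11pt, a4paper]{article}

\usepackage[margin=2cm]{geometry}
\usepackage{mathtools, amssymb, amsthm, bbm, float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\IP}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gc}{\overline{\mathcal{G}}}

\begin{document}

\title{A direct proof of the sandwich theorem for the\\ maximum $k$-colorable subgraph problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the matrix-lifting Semidefinite Programming (SDP) bound for the maximum $k$-colorable subgraph (M$k$CS) problem.
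Barkel and Sotirov proved that this bound lies between the optimal value and the $k$-clique cover number, and deduced that both numbers are computable in polynomial time for $k$-perfect graphs.
We obtain their sandwich theorem from a single identity, which writes the gap between the cost of a cover and the SDP objective as a sum of nonnegative terms.
No reduction to $k=1$ and no fact about the Lov\'asz or Schrijver number is needed.
The identity also applies to slightly infeasible matrices.
As a result, the polynomial-time statement follows from an elementary iteration, without the ellipsoid method or interior point methods.
\end{abstract}

\section{Introduction}
In the maximum $k$-colorable subgraph (M$k$CS) problem, one is given a graph $\G$ and seeks as many vertices as possible that can be covered by $k$ stable sets.
The optimal value is denoted by $\alpha_k(\G)$.
When $k$ is part of the input, the problem is $\mc{NP}$-hard even for chordal graphs~\cite{YG}.

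A combinatorial upper bound comes from the work of Greene~\cite{Greene} and Greene and Kleitman~\cite{GK} on partial orders.
Cover the vertices of $\G$ by cliques, at cost $k$ each, and by single vertices, at cost $1$ each.
The least total cost is the $k$-clique cover number $\Psi_k(\Gc)$.
Lov\'asz~\cite{Lovasz83} calls a graph $k$-perfect if this bound is tight for all of its induced subgraphs.
For $k=1$ these are the perfect graphs, for which Gr\"otschel et al.~\cite{GLS84} compute both parameters with the ellipsoid method.

Other upper bounds come from Semidefinite Programming (SDP).
Kuryatnikova et al.~\cite{KSV} introduce the matrix-lifting bound, denoted here by $\theta_k(\G)$.
The main theorem of Barkel and Sotirov~\cite[Theorem~3.5]{BS} supplies the second inequality in
\begin{equation} \label{sandwich}
    \alpha_k(\G) \leq \theta_k(\G) \leq \Psi_k(\Gc),
\end{equation}
from which they conclude that the outer parameters are computable in polynomial time for $k$-perfect graphs~\cite[Theorem~3.6]{BS}.
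Their proof distinguishes three cases for the set $\mc{S}$ of vertices that are paid for singly.
The principal case is the chain
\begin{equation} \label{chain}
    \theta_k(\G) - |\mc{S}| \leq \theta_k(\G-\mc{S}) \leq k\theta_1(\G-\mc{S}) = k\vartheta'(\G-\mc{S}) \leq k\vartheta(\G-\mc{S}) \leq k\overline{\chi}(\G-\mc{S}),
\end{equation}
where $\overline{\chi}$ is the clique cover number.
Its links are a vertex deletion inequality, a scaling lemma, the equivalence of two SDP formulations of the Schrijver number $\vartheta'$, the comparison of $\vartheta'$ with the Lov\'asz number $\vartheta$, and the sandwich theorem of Lov\'asz~\cite{Lovasz79}.

Two later papers study the bound through the theta body $\mathrm{TH}(\G)$.
Carli Silva et al.~\cite{CCOT} consider the set $k\,\mathrm{TH}(\G) \cap [0,1]^n$, and prove a weighted analogue of~\eqref{sandwich} for a spectral parameter $\varphi_k$ (we follow the summary in their introduction).
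Coutinho and Higino~\cite[Theorem~4.2]{CH} give an exact formula for $\theta_k(\G)$ in terms of weighted Schrijver numbers.
That formula can replace the first three links of~\eqref{chain}, after which the theorem of Lov\'asz is still needed.

\subsection{Main results and outline}
We prove~\eqref{sandwich} for every graph and every integer $k \geq 1$ directly from the definitions.
The chain~\eqref{chain} and the case distinction are replaced by one identity, equation~\eqref{identity} below.
The proof involves one graph, one value of $k$ and one semidefinite program, and it quotes no earlier result.

The identity comes from evaluating a quadratic form at one vector per clique, and this device is not ours.
For $k=1$, it is the standard reason why the theta body satisfies the clique inequalities, see~\cite{GLS86, LS}.
For general $k$, Barkel and Sotirov carry out the same evaluation in order to discard redundant cutting planes~\cite[Section~4.2.1]{BS}, but they do not apply it to~\eqref{sandwich}.
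Our observation is that, summed over a cover, it is the entire proof.

We also simplify the step from~\eqref{sandwich} to an algorithm, which in~\cite{BS} rests on the polynomial-time solvability of SDP problems.
The identity shows that violating the semidefinite constraint by $\eps$ weakens the upper bound by at most $2n\eps$, where $n$ is the number of vertices.
An accuracy of order $1/n$ is therefore enough, and an iteration with a fixed stepsize achieves it.
We use the relaxation method of Agmon~\cite{Agmon} and Motzkin and Schoenberg~\cite{MS}, alternating between objective and constraint steps as in Polyak~\cite{Polyak}, and we include its short analysis.
For $k=1$, Ahmadi et al.~\cite{AKT} recently gave another elementary algorithm, based on counting walks.

Section~\ref{Sec: SDP} defines the relaxation, and Section~\ref{Sec: parameter} completes the proof of~\eqref{sandwich}.
Section~\ref{Sec: algorithm} treats the algorithmic consequence, and Section~\ref{Sec: conclusion} concludes.

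\subsection{Notation}
We write $[n] = \{1,\dots,n\}$, and $\one_{\mc{S}}$ for the indicator vector of $\mc{S} \subseteq [n]$.
The space $\mathbb{S}^n$ of real symmetric matrices of order $n$ carries the inner product $\IP{A}{B} = \tr(AB)$ and the norm $\norm{A} = \IP{A}{A}^{1/2}$; vectors carry the Euclidean norm.
The relations $X \succeq \mathbf{0}$, $X \succ \mathbf{0}$ and $X \geq \mathbf{0}$ mean that $X$ is positive semidefinite, positive definite and entrywise nonnegative, respectively.
The vector $\diag(X)$ is the diagonal of $X$, and $\Diag(v)$ is the diagonal matrix with diagonal $v$.

\section{The SDP relaxation for the M$k$CS problem} \label{Sec: SDP}
Throughout, $\G = (\mc{V},\mc{E})$ is a simple graph on $\mc{V} = [n]$, and $k$ is a positive integer.
For any $X \in \mathbb{S}^n$, put
$$\hat{X} \coloneqq \begin{pmatrix} k & \diag(X)^\top \\ \diag(X) & X \end{pmatrix}.$$
The relaxation studied in~\cite{BS, KSV} is
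\begin{equation} \tag{SDP$_k$} \label{SDP}
\begin{aligned}
    \theta_k(\G) \coloneqq \max \quad & \tr X \\
    \text{s.t.} \quad & X_{ij} = 0 \qquad \forall \{i,j\} \in \mc{E} \\
    & X_{ii} \leq 1 \qquad \forall i \in \mc{V} \\
    & \hat{X} \succeq \mathbf{0}, \quad X \geq \mathbf{0}.
\end{aligned}
\end{equation}
The first inequality in~\eqref{sandwich} only says that this is a relaxation.
We include the usual verification.

\begin{lemma} \label{Lemma: lift}
    Problem \eqref{SDP} has a feasible solution $X^* \in \{0,1\}^{n \times n}$ with $\tr X^* = \alpha_k(\G)$.
\end{lemma}
\begin{proof}
    Let $p_1,\dots,p_k$ be the indicator vectors of the color classes, possibly empty, of a maximum $k$-colorable induced subgraph, and let $X^* = \sum_{c} p_c p_c^\top$.
    The classes are disjoint stable sets, so $X^*$ is binary, vanishes on the edges and has trace $\alpha_k(\G)$.
    Moreover, $\hat{X}^* = \sum_{c} \binom{1}{p_c}\binom{1}{p_c}^{\!\top} \succeq \mathbf{0}$.
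\end{proof}

\section{The sandwich theorem for $\theta_k(\G)$} \label{Sec: parameter}
The $k$-clique cover number is defined by
$$\Psi_k(\Gc) \coloneqq \min \left\{ k\overline{\chi}(\G - \mc{S}) + |\mc{S}| : \mc{S} \subseteq \mc{V} \right\}.$$
In other words, it is the least value of $km + |\mc{S}|$ over all partitions of $\mc{V}$ into a possibly empty set $\mc{S}$ and $m \geq 0$ nonempty cliques $\mc{Q}_1,\dots,\mc{Q}_m$.

\begin{theorem}[Barkel and Sotirov~\cite{BS}] \label{Thm: sandwich}
    For every graph $\G$ and every integer $k \geq 1$,
    $$\alpha_k(\G) \leq \theta_k(\G) \leq \Psi_k(\Gc).$$
\end{theorem}
\begin{proof}
    Lemma~\ref{Lemma: lift} gives the first inequality.
    Take a partition $\mc{S}, \mc{Q}_1,\dots,\mc{Q}_m$ with $km + |\mc{S}| = \Psi_k(\Gc)$, and let $a_j = \binom{1}{-\one_{\mc{Q}_j}}$.
    If $X \in \mathbb{S}^n$ vanishes on the edges, then its submatrix on $\mc{Q}_j$ is diagonal, so
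    $$a_j^\top \hat{X} a_j = k - 2\sum_{i \in \mc{Q}_j} X_{ii} + \sum_{i \in \mc{Q}_j} X_{ii} = k - \sum_{i \in \mc{Q}_j} X_{ii}.$$
    Summing over $j$ and adding $1 - X_{ii}$ for each $i \in \mc{S}$ gives
    \begin{equation} \label{identity}
        \Psi_k(\Gc) - \tr X = \sum_{j=1}^m a_j^\top \hat{X} a_j + \sum_{i \in \mc{S}} (1 - X_{ii}).
    \end{equation}
    If $X$ is feasible for \eqref{SDP}, every term on the right is nonnegative.
\end{proof}

When $X$ comes from a partial coloring as in Lemma~\ref{Lemma: lift}, identity~\eqref{identity} is a count: $a_j^\top \hat{X} a_j$ is the number of colors missing from $\mc{Q}_j$, and the last sum is the number of uncolored vertices in $\mc{S}$.
Note also that the constraint $X \geq \mathbf{0}$ was not used.
The theorem thus remains true without it, that is, for the relaxation over $k\,\mathrm{TH}(\G) \cap [0,1]^n$ from~\cite{CCOT}.

\section{An elementary algorithm for $k$-perfect graphs} \label{Sec: algorithm}
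At this point one may finish as in~\cite{BS}, by approximating $\theta_k(\G)$ with a general SDP algorithm.
This section shows that identity~\eqref{identity} makes such an algorithm unnecessary.
The only complexity result that we use is that determinants of rational matrices and solutions of rational linear systems can be computed in polynomial time, see~\cite[Section~3.3]{Schrijver}.

\subsection{The iteration}
Set $\eps \coloneqq 1/(5n)$ and $N \coloneqq 200n^4$.
The algorithm relies on two operations.

The first is rounding.
For $Y \in \mathbb{S}^n$, we obtain $\mc{P}(Y) \in \mathbb{S}^n$ by setting the entries on edges to zero and moving every other entry to the nearest point of $\{0, \frac{1}{N}, \frac{2}{N}, \dots, 1\}$, breaking ties downward.

The second is to test whether $M = \hat{X} + \eps I_{n+1}$ is positive definite, which we do by checking that its leading principal minors are positive.
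If the test fails, let $\begin{psmallmatrix} A & b \\ b^\top & c \end{psmallmatrix}$ be the smallest leading submatrix with nonpositive determinant.
It has order at least two since $k + \eps > 0$, and its determinant is $(c - b^\top A^{-1} b)\det A$, where $\det A > 0$.
Hence the nonzero vector $u = (-A^{-1}b, 1, 0, \dots, 0)$ satisfies $u^\top M u = c - b^\top A^{-1} b \leq 0$.

\begin{algorithm}[H]
\caption{Relaxation method for \eqref{SDP}}
\label{Alg}
\begin{algorithmic}[1]
\Require $\G = (\mc{V},\mc{E})$, $k$
\State $X \leftarrow \mathbf{0}$, $\mu \leftarrow 0$
\For{$t = 0, 1, \dots, N$}
    \If{$\hat{X} + \eps I_{n+1} \succ \mathbf{0}$}
        \State $\mu \leftarrow \max\{\mu, \tr X\}$, \quad $D \leftarrow \frac{1}{n} I_n$
    \Else
        \State find a nonzero $u = \binom{s}{v} \in \mathbb{Q} \times \mathbb{Q}^n$ with $u^\top \hat{X} u \leq -\eps \norm{u}^2$, as described above
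        \State $D \leftarrow \left(2s\Diag(v) + vv^\top\right)/\norm{u}^2$
    \EndIf
    \State $X \leftarrow \mc{P}\left(X + \frac{\eps}{4} D\right)$
\EndFor
\Ensure $\mu$
\end{algorithmic}
\end{algorithm}

The entries of every iterate lie in $\{0, \frac{1}{N}, \dots, 1\}$, so their encoding length does not accumulate.
Algorithm~\ref{Alg} therefore runs, in exact rational arithmetic, in time polynomial in $n$ and $\log k$.

\subsection{Valid bounds}
Up to rounding, the output satisfies the same inequalities as $\theta_k(\G)$.

\begin{proposition} \label{Prop: output}
    For every graph $\G$ and every integer $k \geq 1$, the output of Algorithm~\ref{Alg} satisfies
    $$\alpha_k(\G) - \tfrac{1}{2} < \mu \leq \Psi_k(\Gc) + \tfrac{2}{5}.$$
\end{proposition}
\begin{proof}
    Every iterate $X$ vanishes on the edges and has $X_{ii} \leq 1$.
    If it passes the test in line~3, then $a_j^\top \hat{X} a_j \geq -\eps(1 + |\mc{Q}_j|) \geq -2\eps|\mc{Q}_j|$ for each $j$.
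    Identity~\eqref{identity} gives $\tr X \leq \Psi_k(\Gc) + 2n\eps$, which proves the upper bound.

    Suppose that the output satisfies $\mu \leq \alpha_k(\G) - \frac{1}{2}$, and let $X^*$ be as in Lemma~\ref{Lemma: lift}.
    We claim that in every iteration
    \begin{equation} \label{direction}
        \norm{D} \leq 2 \qquad \text{and} \qquad \IP{D}{X^* - X} \geq \eps.
    \end{equation}
    If the test succeeds, then $\norm{D} \leq 1$ and $\IP{D}{X^* - X} = (\alpha_k(\G) - \tr X)/n \geq 1/(2n)$.
    If it fails, then
    $$\norm{D} \leq \frac{2|s|\norm{v} + \norm{v}^2}{s^2 + \norm{v}^2} \leq 2
    \qquad \text{and} \qquad
    \IP{D}{X^* - X} = \frac{u^\top \hat{X}^* u - u^\top \hat{X} u}{\norm{u}^2} \geq \eps,$$
    because $\hat{X}^* \succeq \mathbf{0}$.
    This proves~\eqref{direction}.
    For $Y = X + \frac{\eps}{4}D$, expanding the square now yields
    $$\norm{Y - X^*}^2 \leq \norm{X - X^*}^2 - \frac{\eps^2}{2} + \frac{\eps^2}{4} = \norm{X - X^*}^2 - \frac{2n^2}{N}.$$
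    Applying $\mc{P}$ increases each of the $n^2$ terms $(Y_{ij} - X^*_{ij})^2$ by at most $1/N$.
    Indeed, an entry on an edge or outside $[0,1]$ does not get farther from $X^*_{ij}$.
    Any other entry moves by at most $1/(2N)$ within $[0,1]$, where $y \mapsto (y - X^*_{ij})^2$ is $2$-Lipschitz.

    Thus every iteration decreases $\norm{X - X^*}^2$ by at least $n^2/N$.
    Its initial value is at most $n^2$, so it is negative after $N+1$ iterations, a contradiction.
\end{proof}

This gives the algorithmic theorem of~\cite{BS}, with exact values.
The standard vertex deletion argument then produces an optimal subgraph.

\begin{theorem} \label{Thm: algorithm}
    Given a graph $\G$ and an integer $k \geq 1$ with $\alpha_k(\G) = \Psi_k(\Gc)$, this common value can be computed in polynomial time.
    If $\G$ is $k$-perfect, a maximum $k$-colorable induced subgraph can also be found in polynomial time.
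\end{theorem}
\begin{proof}
    By Proposition~\ref{Prop: output}, the common value is the integer nearest to $\mu$.

    If $\G$ is $k$-perfect, we can therefore compute $\alpha_k$ for any induced subgraph.
    Visit the vertices once each, and delete a vertex whenever this leaves $\alpha_k$ of the current graph unchanged.
    The final graph contains a $k$-colorable set $\mc{U}$ of $\alpha_k(\G)$ vertices.
    Since $\mc{U}$ was present throughout, every vertex outside $\mc{U}$ was deleted when it was visited.
    Hence the final graph is the subgraph induced by $\mc{U}$.
\end{proof}

The theorem returns the subgraph but not a coloring of it.
For $k \geq 3$ this is unavoidable unless $\mc{P} = \mc{NP}$: every $k$-colorable graph is $k$-perfect, because $\alpha_k$ and the $k$-clique cover number of each induced subgraph both equal its number of vertices.

\section{Conclusion} \label{Sec: conclusion}
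We derived the sandwich theorem of Barkel and Sotirov from identity~\eqref{identity}, without passing through the Lov\'asz or Schrijver number.
Since the identity holds whether or not $\hat{X}$ is positive semidefinite, it also reduced their polynomial-time result for $k$-perfect graphs to Gaussian elimination and a decreasing distance.
Algorithm~\ref{Alg} serves only this proof.
It takes $O(n^4)$ iterations and is not intended to compete with the numerical methods of~\cite{BS}.

\end{document}
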